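\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\WGD}{\mathbf{W}_{\mathrm{GD},\infty}}
\newcommand{\tM}{\tilde M}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
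\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Sharp Implicit Bias Exponent of Dual Space Preconditioned Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Dual Space Preconditioned Gradient Descent, with preconditioner $\nabla K$ for a convex $K$, on an overparameterized linear model. Ghane, Akhtiamov and Hassibi showed that its limit is at most $c$ times farther from the initialization than the limit of gradient descent. Their constant $c$ grows at least linearly in the condition number $\kappa$ of the problem. We determine the correct growth.

Under their assumptions, we first identify the best constant up to a factor $5/4$. It is at most of the order of the square root of the known one. We then assume only that $K$ lies between two quadratics of ratio $\varrho$, without strong convexity or a Lipschitz bound on $\nabla K$. For the squared loss, we prove exponential convergence of the weights with $c=O(\kappa^{\gamma_\star(\varrho)})$, and we show that for every $\varrho>1$ no smaller exponent is possible. The exponent is given by the lowest eigenvalue of an explicit one-dimensional Schr\"odinger operator. It behaves like $(\varrho-1)/8$ as $\varrho\to1$ and equals $\frac12-(\pi^2+o(1))/\log^2\varrho$ as $\varrho\to\infty$. For general smooth and strongly convex losses of the residual, we obtain an exponent whose gap to $\frac12$ has the optimal order $1/\log^2\varrho$.
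\end{abstract}

\section{Introduction}

Many optimizers pass the gradient through a nonlinear map before taking a step. Clipping, normalization, and smoothed forms of sign and spectral descent are all instances of the {\it Dual Space Preconditioned GD} of \cite{maddison},
\begin{align}\label{alg}
\bW_{t+1}=\bW_t-\eta\nabla K\bigl(\nabla\calL(\bW_t)\bigr),
\end{align}
where $K:\bbR^{d\times k}\to\bbR$ is convex. We study \eqref{alg} for losses $\calL(\bW)=\ell(\bX\bW-\bY)$ with $\bX\in\bbR^{n\times d}$ and $n<d$. Infinitely many weights then fit the data, and the one selected by the algorithm reflects its {\it implicit bias}.

Gradient descent (GD) selects the interpolating point $\WGD$ nearest to $\bW_0$. For a general $K$, the limit $\bW_\infty$ of \eqref{alg} depends on the step size, so one asks for an approximate statement,
\begin{align}\label{eq:c}
\|\bW_\infty-\bW_0\|_F\le c\,\|\WGD-\bW_0\|_F .
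\end{align}
The main theorem of Ghane, Akhtiamov and Hassibi \cite[Theorem 1]{gah} proves that the weights converge exponentially fast and that \eqref{eq:c} holds. Its constant exceeds the condition number $\kappa$ of the problem. This is so even for GD itself, where the true value is $1$. This leaves open how much ill-conditioned data can amplify the effect of a preconditioner.

We show that the worst case is a power of $\kappa$ with exponent strictly between $0$ and $\frac12$. For the squared loss we find this exponent exactly.

\subsection{Related Work}

\textbf{Dual space preconditioning:} The method and its descent lemma are due to \cite{maddison}. Extensions to nonconvex problems appear in \cite{laude,oikonomidis}. The closest work to ours is \cite{gah}, whose setting we adopt and whose bound we improve. Gunasekar et al.\ \cite{gunasekar} had observed that steepest descent in a general norm need not select the nearest interpolating point. The usual $O(1/t)$ rate of steepest descent \cite{kelner} involves the size of a sublevel set, which here grows with $\kappa$.

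\textbf{Path length:} A bound on the length of the trajectory implies \eqref{eq:c}. Under the Polyak--\L ojasiewicz inequality, the paths of gradient flow and GD are at most $O(\sqrt\kappa)$ times as long as the initial distance to the solutions \cite{bolte,gupta}; see also \cite{oymak}. On quadratics, the worst case for GD is $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$ \cite{gupta}. Our first theorem adapts the telescoping argument of \cite{bolte,gupta}. That argument stops at $\sqrt\kappa$, and our other results rest on different ideas.

\textbf{Sources of the techniques:} Adding the potential of a nonlinearity to a quadratic Lyapunov function is the Lur'e--Popov device from control theory \cite{khalil}. Power weights in time are standard in maximal regularity \cite{auscher}. Self-similar solutions whose exponent solves an eigenvalue problem are known for Barenblatt's filtration equation \cite{kamin}. Building a convex function around a prescribed trajectory is convex interpolation \cite{rockafellar,taylor}. The potential in our Schr\"odinger operator is of Razavy type \cite{razavy}. Lemma \ref{lem:profile} is an integral representation for a confluent Heun equation, a classical kind of formula \cite{eljaick}, which we verify directly.

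\subsection{Contributions}
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 1]{gah}, we improve both its convergence estimate and its constant $c$. The new $c$ is optimal within a factor $5/4$ (Theorem \ref{thm:gen}).
\item Under weaker hypotheses, we prove exponential convergence of the weights, and \eqref{eq:c} with a power of $\kappa$ below $\frac12$. We also obtain a rate for the loss that depends neither on the dimensions nor on the smallest singular value of the data (Theorem \ref{thm:upper}).
\item For the squared loss, we show that these exponents are the best possible at every level of anisotropy of $K$ (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Notations and Definitions}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $f^*$ for the Fenchel conjugate. The Bregman divergence is $D_f(\bA,\bB)=f(\bA)-f(\bB)-\ip{\nabla f(\bB)}{\bA-\bB}$. Let $\bH=\bX^T\bX/n$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\|\bA\|_\bH^2=\ip{\bA}{\bH\bA}$. Logarithms are natural.

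\begin{definition}
Let $\calS=\{\bX^T\bA:\bA\in\bbR^{n\times k}\}$ and $\calM=\{\bW:\bX\bW=\bY\}$. The orthogonal projection of $\bW_0$ onto $\calM$ is $\WGD$, and $R=\|\bW_0-\WGD\|$ is assumed positive. Along \eqref{alg} we abbreviate
\begin{align*}
f_t=\calL(\bW_t),\quad \bG_t=\nabla\calL(\bW_t),\quad \bV_t=\nabla K(\bG_t),\quad K_t=K(\bG_t),\quad K_t^*=K^*(\bV_t).
\end{align*}
Finally, $\calB_r$ is the closed ball about $\bzero$ of radius $r=\sup_{t\ge0}\|\bG_t\|$.
\end{definition}

Note that $K_t+K_t^*=\ip{\bG_t}{\bV_t}$. If $\bW_\infty\in\calM$, then $\|\bW_\infty-\bW_0\|^2=R^2+\|\bW_\infty-\WGD\|^2$, so \eqref{eq:c} also bounds the distance between the two limits.

The first set of assumptions is in force throughout.

\begin{assumptions}\label{ass:base}
\begin{enumerate}
\item $\bX\bX^T$ is invertible and $\calL(\bW)=\frac1n\sum_{i,j}\ell_{ij}\bigl((\bX\bW-\bY)_{ij}\bigr)$. Each $\ell_{ij}$ is $\mu$-strongly convex, has an $M$-Lipschitz derivative, and satisfies $\ell_{ij}(0)=\ell_{ij}'(0)=0$.
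\item $K$ is convex, differentiable and coercive. It vanishes at $\bzero$ and is positive elsewhere.
\item $\calL^*-\eta K$ is convex on $\calS$.
\end{enumerate}
\end{assumptions}

We set $\tM=M\lambda_1$, $\tmu=\mu\lambda_n$ and $\kappa=\tM/\tmu$. The {\it squared loss} is the case $\ell_{ij}(x)=x^2/2$, with $\mu=M=1$. The second set contains the remaining hypotheses of \cite[Theorem 1]{gah}.

\begin{assumptions}\label{ass:old}
$\nabla K$ is $L_K$-Lipschitz, and $K-\alpha\calL^*$ is convex on $\calB_r\cap\calS$ for some $\alpha>0$.
\end{assumptions}

Our sharp results replace these conditions on the curvature of $K$ by conditions on its values.

\begin{assumptions}\label{ass:new}
There are $0<m\le L$ with $K(\bZ)\le\frac L2\|\bZ\|^2$ for all $\bZ$ and $K(\bZ)\ge\frac m2\|\bZ\|^2$ for $\bZ\in\calB_r\cap\calS$. We call $\varrho=L/m$ the anisotropy.
\end{assumptions}

Assumptions \ref{ass:old} imply Assumptions \ref{ass:new} with $L=L_K$ and $m=\alpha/\tM$. Indeed, they give $K(\bZ)\ge\alpha D_{\calL^*}(\bZ,\bzero)\ge\alpha\|\bZ\|^2/(2\tM)$ on $\calB_r\cap\calS$. Much better values of $m$ and $L$ can usually be read off from $K$ directly.

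\begin{definition}[Critical Exponent]\label{def:exp}
For $\beta\in(0,1)$ and $b>0$, let $E(\beta,b)$ be the lowest eigenvalue on $L^2(\bbR)$ of
\begin{align}\label{eq:schr}
-b\frac{d^2}{dy^2}+\frac{\sinh^2y}{b}+(1-\beta)\cosh y .
\end{align}
Define
\begin{align}\label{eq:rho}
\Lambda_\pm(\beta,b)=\frac{E(\beta,b)}{\beta}-\frac b4\pm\frac{(1+\beta)b}{4},\qquad
\varrho_\star(\beta)=\max_{b>0}\ \Lambda_+(\beta,b)\,\Lambda_-(\beta,b).
\end{align}
Let $\beta_\star$ be the inverse function of $\varrho_\star$, and put $\gamma_\star(\varrho)=(1-\beta_\star(\varrho))/2$.
\end{definition}

Proposition \ref{prop:exp} shows that these quantities are well defined.

\section{Main Results}

Our analysis uses the fact that two quantities decrease along \eqref{alg}: the loss, and the value of $K$ at the gradient.

\begin{Proposition}\label{prop:desc}
Under Assumptions \ref{ass:base}, for all $t\ge0$,
\begin{align}
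f_t-f_{t+1}&\ge\eta\,(K_{t+1}+K_t^*),\label{eq:d1}\\
\eta\,(K_t-K_{t+1})&\ge\tfrac\mu2\|\bW_{t+1}-\bW_t\|_\bH^2 .\label{eq:d2}
\end{align}
For the squared loss, moreover,
\begin{align}\label{eq:d3}
K_t-K_{t+1}\ge\tfrac\eta2\bigl(\|\bV_t\|_\bH^2+\|\bV_{t+1}\|_\bH^2\bigr).
\end{align}
\end{Proposition}

Inequality \eqref{eq:d1} is a form of the descent lemma in \cite{maddison,gah}, and it implies $r\le\sqrt{2\tM f_0}\le\tM R$. The monotonicity of $K_t$ is also known from \cite{maddison}. We get below $\sqrt\kappa$ by using the size of its decrements.

\subsection{The Best Constant under the Original Assumptions}

\begin{theorem}\label{thm:gen}
(Optimal Constant) Under Assumptions \ref{ass:base} and \ref{ass:old}, the iterates converge to some $\bW_\infty\in\calM$, and the following hold.
\begin{enumerate}[I)]
\item For $t\ge1$, $\ \|\bW_\infty-\bW_t\|^2\le\dfrac{2L_K}{\alpha}\,\calL(\bW_0)\,(1-\alpha\eta)^t$.
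\item Inequality \eqref{eq:c} holds with
\begin{align*}
c=\bigl(\alpha\eta+\sqrt{1-\alpha\eta}\bigr)\sqrt{L_K\tM/\alpha}\ \le\ \tfrac54\sqrt{L_K\tM/\alpha}.
\end{align*}
\item For any parameter values with $\alpha<L_K\tM$ and $\eta\le1/\alpha$, no constant smaller than $\sqrt{L_K\tM/\alpha}$ is valid in \eqref{eq:c}.
\end{enumerate}
\end{theorem}

\begin{remark}
The bound in \cite[Theorem 1.II]{gah} is the bound of part I multiplied by $(1+\sqrt{1-\alpha\eta})^2L_K\tM/\alpha\ge1$. The constant in \cite[Theorem 1.III]{gah} is at least $1+\sqrt2\,\kappa+L_K\tM/\alpha$.
\end{remark}

\begin{remark}
The parameter $\alpha$ mixes the preconditioner with the data. For the squared loss one always has $L_K\tM/\alpha\ge\kappa$. By part III, a bound in terms of $L_K$, $\tM$, $\alpha$ and $\eta$ alone therefore cannot go below $\sqrt\kappa$. This is our reason for keeping $\varrho$ and $\kappa$ separate.
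\end{remark}

\subsection{Sharp Dependence on the Condition Number}

\begin{theorem}\label{thm:upper}
(Upper Bounds) Let Assumptions \ref{ass:base} and \ref{ass:new} hold, and choose $\beta$ in either of the following ways.
\begin{enumerate}[I)]
\item For a general loss, $\beta=\dfrac{\mu}{17M\log^2(60\varrho)}$.
\item For the squared loss and $\varrho>1$, $\beta=\beta_\star(\varrho)$.
\end{enumerate}
Then the iterates converge to some $\bW_\infty\in\calM$, and for all $t\ge0$,
\begin{align}
\calL(\bW_t)&\le C\,\tM R^2\,(1+\eta m\tM t)^{-\beta},\label{eq:loss}\\
\|\bW_\infty-\bW_t\|&\le C\,\kappa^{(1-\beta)/2}R\,(1+\eta m\tmu)^{-t/2}.\label{eq:weights}
\end{align}
The constant $C$ depends only on $\varrho$ and $M/\mu$. In particular, for the squared loss, \eqref{eq:c} holds with $c=C\kappa^{\gamma_\star(\varrho)}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
(Matching Lower Bounds) Let $\varrho>1$.
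\begin{enumerate}[I)]
\item Let $\gamma<\gamma_\star(\varrho)$. For every sufficiently large $\bar\kappa$ there are a squared loss with $k=1$, $d=n+1$ and $\kappa\le\bar\kappa$, an initialization, and a strongly convex $K$ with the following property. For all sufficiently small $\eta$, Assumptions \ref{ass:base}--\ref{ass:new} hold with $L/m=\varrho$, and
\begin{align*}
\|\bW_\infty-\WGD\|\ge\bar\kappa^{\gamma}R .
\end{align*}
\item For the squared loss, \eqref{eq:loss} fails for every $\beta>\beta_\star(\varrho)$, whatever the constant $C$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $c_\star(\varrho,\bar\kappa)$ be the best constant in \eqref{eq:c} over all squared-loss problems that satisfy Assumptions \ref{ass:base} and \ref{ass:new} with anisotropy $\varrho>1$ and $\kappa\le\bar\kappa$. Then
\begin{align*}
\lim_{\bar\kappa\to\infty}\frac{\log c_\star(\varrho,\bar\kappa)}{\log\bar\kappa}=\gamma_\star(\varrho).
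\end{align*}
The limit is the same if Assumptions \ref{ass:old} are imposed as well.
\end{corollary}

\begin{Proposition}\label{prop:exp}
The maximum in \eqref{eq:rho} is attained, and $\varrho_\star$ is a continuous decreasing bijection from $(0,1)$ onto $(1,\infty)$. Furthermore,
\begin{align*}
0<\gamma_\star(\varrho)<\frac12\cdot\frac{\sqrt\varrho-1}{\sqrt\varrho+1},\qquad
\gamma_\star(\varrho)\sim\frac{\varrho-1}{8}\ \ (\varrho\to1),\qquad
\gamma_\star(\varrho)=\frac12-\frac{\pi^2+o(1)}{\log^2\varrho}\ \ (\varrho\to\infty).
\end{align*}
\end{Proposition}

\begin{remark}
Since $\beta_\star(\varrho)\sim2\pi^2/\log^2\varrho$, the order in $\varrho$ of the exponent in Theorem \ref{thm:upper}.I cannot be improved. Since $\gamma_\star>0$, no constant depending on $\varrho$ alone is valid in \eqref{eq:c}, however close $\varrho$ is to $1$.
\end{remark}

\begin{remark}\label{rem:scope}
Theorem \ref{thm:lower} concerns the worst case over all preconditioners of a given anisotropy. The dimension and the curvature constants of $K$ in the construction depend on $\bar\kappa$. A particular $K$ can behave better, as the last example below shows.
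\end{remark}

\section{Examples and Discussion}

All examples use the squared loss.

\textbf{1) Soft Thresholding:} The function $K(\mathbf z)=\frac12\|\mathbf z\|^2+\frac12\sum_i(|z_i|-1)_+^2$ is used in \cite{gah} to show that $\bW_\infty$ depends on $\eta$. Its anisotropy is $2$, and $\gamma_\star(2)<0.086$ by Proposition \ref{prop:exp}. Hence $c=O(\kappa^{0.086})$ for all admissible step sizes, whereas \cite{gah} gives $c=O(\kappa)$.

\textbf{2) Smoothed Sign and Spectral Descent:} Let $K$ be the Moreau envelope, with parameter $\theta$, of half the squared entrywise $\ell_1$ norm or half the squared nuclear norm. Assumptions \ref{ass:base} hold for $\eta\le\theta/\tM$. The envelope maps $\frac a2\|\cdot\|^2$ to $\frac{a}{2(1+\theta a)}\|\cdot\|^2$ and preserves order, so it does not increase the anisotropy. We may thus take $\varrho=dk$ and $\varrho=\min\{d,k\}$, respectively. Bounds involving $L_K=1/\theta$ diverge as $\theta\to0$, while the constant $c$ of Theorem \ref{thm:upper} is uniform in $\theta$.

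\textbf{3) Adam:} The simplified Adam update of \cite{gah} is $\nabla K(\bZ)=\bZ/(\epsilon+|\bZ|)$, entrywise. It satisfies Assumptions \ref{ass:new} with $\varrho=1+\tM R/\epsilon$. Here the special form of $K$ gives a further bound. The entrywise $\ell_1$ norm of $\bV_t-\bG_t/\epsilon$ equals $\ip{\bG_t}{\bV_t}/\epsilon$, and $\bG_t\in\calS$. Projecting \eqref{alg} onto $\calS^\perp$ and summing \eqref{eq:d1} yields
\begin{align*}
\|\bW_\infty-\WGD\|\le\frac\eta\epsilon\sum_{t\ge0}(K_t+K_t^*)\le\frac{f_0+\eta K_0}{\epsilon}\le\frac{2\calL(\bW_0)}{\epsilon},
\end{align*}
where we used $\eta K_0\le D_{\calL^*}(\bG_0,\bzero)=f_0$. This bound is quadratic in $R$, but it does not involve $\lambda_n$.

\section{Outline of the Proofs}

\subsection{Outline of the Proof of Theorem \ref{thm:upper}}

If the loss decays like $s^{-\beta}$ in the time $s=\eta m\tM t$, the path up to time $s$ has length $O(s^{(1-\beta)/2})$. Exponential decay takes over at $s\approx\kappa$. So \eqref{eq:weights} follows from \eqref{eq:loss} (Lemma \ref{lem:length}).

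For part I, suppose that the loss hardly drops while time is multiplied by $20\varrho$. By \eqref{eq:d1} and \eqref{eq:d2}, the residual then hardly moves, and the last gradient is small. Pairing this gradient with an early iterate shows that the loss was small already.

For part II, we use a Lyapunov function made of a multiple of $s^{1+\beta}K(\nabla\calL)$ and a quadratic form that is diagonal in the eigenbasis of $\bH$. The best coefficients solve a Riccati equation, and a Laplace transform links that equation to \eqref{eq:schr}.

\subsection{Outline of the Proof of Theorem \ref{thm:lower}}

The Lyapunov argument is tight when the component of the weights at eigenvalue $\lambda$ equals $\psi(\lambda s)$ at time $s$, for a particular profile $\psi$. The main difficulty is to show that a single convex $K$ generates this curve, which requires an inequality for every pair of times. We derive these inequalities from the log-concavity of the ground state of \eqref{eq:schr} (Lemma \ref{lem:interp}). We then pass to finite dimension and add one coordinate in the null space of $\bX$. That coordinate moves in one direction only, by at least a fixed fraction of the path length.

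\section{Conclusion}

We have determined the worst-case exponent of $\kappa$ in the implicit bias bound of Dual Space Preconditioned GD on least squares, as a function of the anisotropy of the preconditioner. Three questions are left open: the exact exponent for non-quadratic losses, the exact exponent when the curvature of $K$ is also kept within fixed bounds, and the removal of the factor $\kappa^{o(1)}$ between our upper and lower bounds.

\appendix

We translate the weights so that $\WGD=\bzero$. Then $\bY=\bzero$, $\|\bW_0\|=R$ and $f_0\le\tM R^2/2$.

Under Assumptions \ref{ass:new} we will use two facts. First, for a small $\bZ$ in the top eigenspace of $\bH$ we have $\frac{\eta m}2\|\bZ\|^2\le\eta K(\bZ)\le\calL^*(\bZ)\le\|\bZ\|^2/(2\mu\lambda_1)$. Hence
\begin{align}\label{eq:h}
h:=\eta m\tM\le M/\mu,\qquad \eta m\tmu\le1 .
\end{align}
Second, $K_t^*\ge\|\bV_t\|^2/(2L)$. Together with \eqref{eq:d1} and the Cauchy--Schwarz inequality, this gives
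\begin{align}\label{eq:block}
\sum_{t=i}^{j-1}\eta\|\bV_t\|\le\sqrt{2L\eta\,(j-i)f_i}\qquad(0\le i<j).
\end{align}

\subsection{Proof of Theorem \ref{thm:gen}}
\begin{proof}
Let $q=\alpha\eta$ and $\Phi_t=f_t+\eta K_t$. By Assumptions \ref{ass:old}, $K_t^*=D_K(\bzero,\bG_t)\ge\alpha D_{\calL^*}(\bzero,\bG_t)=\alpha f_t$. So \eqref{eq:d1} gives
\begin{align}\label{eq:Phi}
\Phi_{t+1}\le f_t-\eta K_t^*\le(1-q)f_t ,
\end{align}
and in particular $q\le1$. If $q<1$, then
\begin{align*}
\eta K_t=\Phi_t-f_t\le\Phi_t-\frac{\Phi_{t+1}}{1-q}\le\frac1q\bigl(\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}\bigr)^2,
\end{align*}
by the inequality $(x+y)^2\le x^2/(1-q)+y^2/q$. If $q=1$, then $\Phi_{t+1}=0$ and the resulting bound on $\eta K_t$ is trivial. Smoothness of $K$ gives $\|\bV_t\|^2\le2L_K\min\{K_t,K_t^*\}$. Therefore
\begin{align*}
\eta\|\bV_t\|\le\sqrt{2L_K/\alpha}\,\bigl(\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}\bigr).
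\end{align*}
Summing, the iterates converge and $\|\bW_\infty-\bW_t\|^2\le2L_K\Phi_t/\alpha$. By \eqref{eq:Phi}, $f_t\le\Phi_t\le(1-q)^tf_0$ for $t\ge1$. This proves part I and shows that $\bW_\infty\in\calM$.

For part II, write $\eta K_0^*=xf_0$, so that $x\in[q,1]$ and $\Phi_1\le(1-x)f_0$. Then
\begin{align*}
\|\bW_\infty-\bW_0\|\le\eta\|\bV_0\|+\sqrt{2L_K\Phi_1/\alpha}\le\sqrt{2L_Kf_0/\alpha}\,\bigl(\sqrt{qx}+\sqrt{1-x}\bigr).
\end{align*}
The last factor decreases for $x\ge q/(1+q)$, so it is at most $q+\sqrt{1-q}\le5/4$. Now use $2f_0\le\tM R^2$.

For part III, take $d=2$, $n=k=1$, $\calL(\mathbf w)=\tM w_1^2/2$ and $\mathbf w_0=\mathbf e_1$. Let $\mathbf u$ be a unit vector with $u_1^2=\alpha/(L_K\tM)$. Let $\bA$ be the matrix $L_K\mathbf u\mathbf u^T$ with its off-diagonal entries multiplied by $1-\epsilon$, and put $K(\mathbf z)=\frac12\mathbf z^T\bA\mathbf z$. Then $0\prec\bA\preceq L_K\mathbf I$ and $K=\alpha\calL^*$ on $\calS$, so all assumptions hold. Every step is parallel to $\bA\mathbf e_1$. Hence $\|\mathbf w_\infty-\mathbf w_0\|/R=\|\bA\mathbf e_1\|/A_{11}$, which tends to $\sqrt{L_K\tM/\alpha}$ as $\epsilon\to0$.
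\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}.I}
\begin{proof}
By Lemma \ref{lem:length} it suffices to prove \eqref{eq:loss}. Put
\begin{align*}
N=\lceil20\varrho\rceil,\qquad\epsilon=\frac{\mu}{16M(1+\log N)}\le\frac1{16},\qquad t_p=\lceil1/h\rceil N^p,\qquad\bar f=\frac{\tM R^2}2 .
\end{align*}
We show by induction that $f_{t_p}\le\bar f(1+\epsilon)^{-p}$. The case $p=0$ is clear. Assume the bound up to $p$, and let $i=t_p$, $j=t_{p+1}$ and $\Delta=f_i-f_j$. If $\Delta\ge\epsilon f_j$ we are done, so suppose that $\Delta<\epsilon f_j$.

By \eqref{eq:d2}, $K_t$ is nonincreasing and $\eta K_t\ge\frac\mu2\sum_{l\ge t}\|\bW_{l+1}-\bW_l\|_\bH^2$. Combining this with \eqref{eq:d1},
\begin{align}\label{eq:window}
\Delta\ge\eta\sum_{t=i+1}^jK_t\ge\frac\mu2\sum_{l=2i}^{j-1}(l-i)\|\bW_{l+1}-\bW_l\|_\bH^2 .
\end{align}
Since $\sum_{l=2i}^{j-1}(l-i)^{-1}\le1+\log N$, the Cauchy--Schwarz inequality gives $\|\bW_j-\bW_{2i}\|_\bH^2\le f_j/(8M)$. Each scalar loss satisfies $(\ell')^2\le2M\ell$, so
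\begin{align*}
\ip{\bG_j}{\bW_j-\bW_{2i}}\le\sqrt{2Mf_j}\,\|\bW_j-\bW_{2i}\|_\bH\le f_j/2 .
\end{align*}
Convexity gives $f_j\le\ip{\bG_j}{\bW_j}$, and hence $f_j\le2\|\bG_j\|\|\bW_{2i}\|$. The first inequality in \eqref{eq:window} also gives $\frac m2\|\bG_j\|^2\le K_j\le\epsilon f_j/(\eta(j-i))$. It follows that
\begin{align}\label{eq:fj}
f_j\le\frac{8\epsilon\,\|\bW_{2i}\|^2}{\eta m(N-1)\,i}.
\end{align}

To bound $\|\bW_{2i}\|$, let $D^2=2L\eta\,i\,\bar f(1+\epsilon)^{-p}$ and $\theta=\sqrt{(1+\epsilon)/N}\le1/4$. Then $D^2\ge2L\eta t_0\bar f\ge R^2$. Apply \eqref{eq:block} and the induction hypothesis on $[0,t_0),[t_0,t_1),\dots,[t_{p-1},t_p)$ and on $[i,2i)$. This gives
\begin{align*}
\|\bW_{2i}\|\le R+\sqrt{1+\epsilon}\,D\sum_{l=0}^p\theta^l+D\le4D .
\end{align*}
By \eqref{eq:fj}, $f_j\le\frac{16\varrho}{N-1}\bar f(1+\epsilon)^{-p}\le\bar f(1+\epsilon)^{-p-1}$, which completes the induction.

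Finally, $\log(1+\epsilon)\ge16\epsilon/17$ and $eN\le60\varrho$ imply $1+\epsilon\ge N^\beta$. As $f_t$ is nonincreasing, $f_t\le2\bar f\min\{1,(t/t_0)^{-\beta}\}$. This is \eqref{eq:loss}, because $ht_0\le1+M/\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}.II}
\begin{proof}
Again it suffices to prove \eqref{eq:loss}. Let $\beta=\beta_\star(\varrho)$ and fix a maximizer $b$ in \eqref{eq:rho}. Then $\Lambda_\pm>0$ and $\Lambda_+\Lambda_-=\varrho$. All constants below depend only on $\varrho$.

For $\sigma>0$, replacing $(\calL,K,\eta)$ by $(\calL/\tM,\ \sigma K(\tM\,\cdot)/\tM^2,\ \eta\tM/\sigma)$ changes neither the iterates, nor $\varrho$, nor $h$, and it preserves the assumptions. So we may assume
\begin{align*}
\tM=1,\qquad L=\Lambda_+,\qquad m=1/\Lambda_-,
\end{align*}
and then $\eta\le\Lambda_-$ by \eqref{eq:h}.

{\it Step 1: interpolation in time.} Let $s_t=1+\eta t$. Let $w(s)$ and $\bar K(s)$, for $s\ge1$, be the piecewise affine functions with
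\begin{align*}
w(s_t)=\bW_t,\qquad\bar K(s_t)=K_t+\tfrac\eta2\|\bV_t\|_\bH^2 .
\end{align*}
Put $g=\bH w$, $v=-w'$ and $a=\|v\|_\bH^2$, so that $v=\bV_t$ on $(s_t,s_{t+1})$. On each such interval,
\begin{align}\label{eq:three}
\bar K'\le-a,\qquad\|g\|^2\le2\Lambda_-\bar K,\qquad\ip gv\ge\bar K+\frac{\|v\|^2}{2\Lambda_+}-\frac\eta2a .
\end{align}
The first inequality is \eqref{eq:d3}. The second holds at the endpoints and extends by convexity of $\|g\|^2$. The third follows from $\ip gv=K_t+K_t^*-(s-s_t)a$ and $\bar K\le K_t+\frac\eta2a-(s-s_t)a$.

By \eqref{eq:d3}, $\bar K(1)\le2K_0\le\Lambda_+R^2$. Also $\ip gv=-\frac{d}{ds}\calL(w)$. Integration by parts and \eqref{eq:three} now give, for every $T\ge1$,
\begin{align}\label{eq:err}
\int_1^Ts\,a\,ds\le\bar K(1)+\int_1^T\bar K\,ds\le\bar K(1)+f_0+\frac\eta2\bar K(1)\le CR^2 .
\end{align}

{\it Step 2: the Lyapunov function.} Let $w_i(s)\in\bbR^k$ be the component of $w(s)$ along the $i$th eigenvector of $\bH$. With $\zeta$ from Lemma \ref{lem:riccati}, define
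\begin{align*}
J(s)=s^\beta\sum_{i=1}^n\lambda_i\,\zeta(\lambda_is)\|w_i(s)\|^2+b\,s^{1+\beta}\bar K(s).
\end{align*}
Apply \eqref{eq:pointwise} to each entry of $x\mapsto w_i(x/\lambda_i)$ at $x=\lambda_is$, multiply by $\lambda_i^{2-\beta}$, and sum. The derivative of the first term of $J$ is then at most
\begin{align*}
s^\beta\bigl[\|g\|^2+\|v\|^2-2\Lambda_+\ip gv+bsa\bigr]\le s^\beta\bigl[-(1+\beta)b\bar K+\Lambda_+\eta a+bsa\bigr].
\end{align*}
Here we used \eqref{eq:three} and $2(\Lambda_+-\Lambda_-)=(1+\beta)b$. The derivative of the second term of $J$ is at most $s^\beta[(1+\beta)b\bar K-bsa]$. Hence $J'\le\Lambda_+\eta\,s^\beta a\le\varrho\,sa$. Since $x\zeta(x)$ is bounded on $(0,1]$, we have $J(1)\le CR^2$. By \eqref{eq:err}, $J(s)\le CR^2$ for all $s\ge1$.

{\it Step 3: $J$ controls the loss.} The second inequality in \eqref{eq:three} and Lemma \ref{lem:riccati}.3 give a constant $c_0>0$ with
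\begin{align*}
J(s)\ge s^\beta\sum_{i=1}^n\lambda_i\Bigl(\zeta(\lambda_is)+\frac{b\lambda_is}{2\Lambda_-}\Bigr)\|w_i(s)\|^2\ge c_0\,s^\beta\calL(w(s)).
\end{align*}
Thus $f_t\le CR^2(1+\eta t)^{-\beta}$. Since $\eta=\Lambda_-h$, this is \eqref{eq:loss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Fix $\beta\in(\beta_\star(\varrho),1)$, and take $\psi,A,B,P,Q$ from Lemma \ref{lem:interp}. Let $m_1=2P/B$ and $L_1=A/(2Q)$, so that $1\le L_1/m_1\le\varrho_\star(\beta)<\varrho$. Fix $\epsilon\in(0,1)$ small enough that
\begin{align}\label{eq:slack}
(1+\epsilon)^2L_1<\varrho\,(1-\epsilon)\,m_1 .
\end{align}
Let $T$ be large. Positive constants $C,c'$ may depend on $\varrho,\beta,\epsilon$, but not on $T$.

{\it Step 1: a self-similar trajectory.} In the Hilbert space $\calH=L^2((0,\infty),\lambda^{\beta-2}d\lambda)$ define, for $s>0$,
\begin{align*}
w_s(\lambda)=\psi(\lambda s),\qquad g_s(\lambda)=\lambda\psi(\lambda s),\qquad v_s(\lambda)=-\lambda\psi'(\lambda s)=-\partial_sw_s(\lambda).
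\end{align*}
A change of variables gives
\begin{align*}
\|w_s\|^2=s^{1-\beta}\|w_1\|^2<\infty,\quad\ip{w_s}{g_s}=s^{-\beta},\quad\|g_s\|^2=Bs^{-1-\beta},\quad\|v_s\|^2=As^{-1-\beta}.
\end{align*}
On $\calH\times\bbR$ consider the convex function
\begin{align*}
K^{(1)}(z,z_0)=\max\Bigl\{\frac{m_1}2\bigl(\|z\|+\epsilon z_0\bigr)_+^2,\ \sup_{s>0}\Bigl(\ip{v_s}z+\epsilon\|v_s\|z_0-\frac{\|v_s\|^2}{2L_1}\Bigr)\Bigr\},
\end{align*}
and let $K^{(0)}(z)=K^{(1)}(z,0)$. These functions have three properties.
\begin{enumerate}[(a)]
\item $\frac{m_1}2(\|z\|+\epsilon z_0)_+^2\le K^{(1)}(z,z_0)\le\frac{L_1}2(\|z\|+\epsilon z_0)_+^2$.
\item $K^{(1)}(z+u,z_0-\|u\|/\epsilon)\le K^{(1)}(z,z_0)$ for all $u\in\calH$.
\item $v_s$ is a subgradient of $K^{(0)}$ at $g_s$.
\end{enumerate}
Properties (a) and (b) follow term by term from the Cauchy--Schwarz inequality. For (c), note that $\|v_s\|^2/(2L_1)=Qs^{-1-\beta}$ and $\frac{m_1}2\|g_s\|^2=Ps^{-1-\beta}$. By \eqref{eq:interp}, $K^{(0)}(g_s)=Ps^{-1-\beta}$, and this value is attained by the affine function with index $s$.

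We also use that a convex function with $0\le\phi\le C\|\cdot\|^2$ has subgradients of norm at most $4C\|Z\|$ at $Z$. To see this, test the subgradient inequality at distance $\|Z\|$ from $Z$.

{\it Step 2: finite-dimensional data.} Partition $I=[T^{-1-\epsilon},T^\epsilon]$ into $n$ intervals. Let $\calV\subset\calH$ consist of the functions that are constant on each interval and vanish outside $I$, and let $\Pi$ be the orthogonal projection onto $\calV$. Let $\hat H$ multiply by the left endpoint on each interval, and by zero outside $I$. It commutes with $\Pi$. Put $\hat w_s=\Pi w_s$ and $\hat g_s=\hat H\hat w_s$, so that $\|\hat g_s\|\le\|g_s\|$.

The profile $\psi$ is $O(x^{1-\beta})$ at zero and decays faster than any power. Hence, for $1\le s\le T$,
\begin{align*}
\|g_s-\mathbf 1_Ig_s\|^2=s^{-1-\beta}\int_{x\notin sI}x^\beta\psi^2\,dx\le Cs^{-1-\beta}\bigl(sT^{-1-\epsilon}\bigr)^2 .
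\end{align*}
As the mesh tends to zero, $\hat g_s\to\mathbf 1_Ig_s$ uniformly in $s\in[1,T]$. For a fine enough partition we therefore have
\begin{align}\label{eq:approx}
\|g_s-\hat g_s\|\le CT^{-1-\epsilon}s^{(1-\beta)/2}\qquad(1\le s\le T).
\end{align}
Identify $\calV\times\bbR$ isometrically with $\bbR^{n+1}$, and set $\bX=\sqrt n\,[\hat H^{1/2}\ \ \bzero]$, $\bY=\bzero$ and $\bW_0=(\hat w_1,0)$. Then $\WGD=\bzero$, $R\le\|w_1\|$, $\tM\le T^\epsilon$ and $\kappa\le T^{1+2\epsilon}$.

{\it Step 3: the preconditioner.} Let $\theta=T^{-3}$. On $\calV\times\bbR$ define
\begin{align*}
K^{(2)}(Z)=\min_{Z'\in\calV\times\bbR}\Bigl\{K^{(1)}(Z')+\frac{\|Z-Z'\|^2}{2\theta}\Bigr\},\qquad
K(z,z_0)=K^{(2)}(z,z_0)+\frac\theta2\|z\|^2+\frac{m_1}2z_0^2 .
\end{align*}
The Moreau envelope $K^{(2)}$ is convex with a Lipschitz gradient. So $K$ is strongly convex with a Lipschitz gradient, and Assumptions \ref{ass:base} and \ref{ass:old} hold for small $\eta$. The subgradient bound gives $0\le K^{(1)}-K^{(2)}\le C\theta\|\cdot\|^2$. In particular,
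\begin{align}\label{eq:close}
|K(z,0)-K^{(0)}(z)|\le C\theta\|z\|^2\qquad(z\in\calV).
\end{align}
For $Z=(z,z_0)$ we have $(1-\epsilon)\|Z\|^2\le(\|z\|+\epsilon z_0)_+^2+z_0^2\le(1+\epsilon)^2\|Z\|^2$. By (a) and \eqref{eq:slack}, for large $T$ both bounds of Assumptions \ref{ass:new} hold on the whole space, with $L/m=\varrho$ and with $m$ independent of $T$.

Property (b), for $u\in\calV$, passes to the envelope. It gives $\partial_{z_0}K^{(2)}\ge\epsilon\|\nabla_zK^{(2)}\|$. Convexity and the lower bound on $K$ give $\|\nabla_zK(z,0)\|\ge\frac m2\|z\|$. Hence, for large $T$,
\begin{align}\label{eq:ratchet}
\partial_{z_0}K(z,0)\ge\epsilon\|\nabla_zK(z,0)-\theta z\|\ge\tfrac\epsilon2\|\nabla_zK(z,0)\| .
\end{align}

{\it Step 4: the flow follows the trajectory.} Let $x(s)\in\calV$ solve $x'=-V$ with $x(1)=\hat w_1$, where $z=\hat Hx$ and $V=\nabla_zK(z,0)$. The quantity $K(z,0)$ has derivative $-\ip V{\hat HV}\le0$, so $\|z\|\le C$. Let $D(s)=\frac12\|x-\hat w_s\|_{\hat H}^2$. Then $D(1)=0$ and
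\begin{align*}
D'&=\ip V{\hat g_s-z}+\ip{v_s}{z-\hat g_s}\\
&\le K(\hat g_s,0)-K(z,0)+K^{(0)}(z)-K^{(0)}(g_s)+\ip{v_s}{g_s-\hat g_s}\\
&\le C\theta+Cs^{-(1+\beta)/2}\|g_s-\hat g_s\| .
\end{align*}
The first inequality uses convexity of $K$ and (c). The second uses \eqref{eq:close} and the subgradient bound for $K^{(0)}$ at $\hat g_s$. Integrating with \eqref{eq:approx} gives $D(T)\le CT^{-\beta-\epsilon}$.

By \eqref{eq:approx} again, $\|\hat w_T\|_{\hat H}^2=\ip{w_T}{\hat g_T}=T^{-\beta}+O(T^{-\beta-\epsilon})$. Therefore both $\|x(T)\|_{\hat H}^2$ and $\ip{x(T)}{\hat g_T}$ equal $(1+o(1))T^{-\beta}$. Since $\|\hat g_T\|^2\le BT^{-1-\beta}$, we obtain $\|x(T)\|\ge c'T^{(1-\beta)/2}$.

{\it Step 5: the iterates.} The $\calV$-component of \eqref{alg} is the Euler scheme for this flow, whose vector field is Lipschitz. At $t=\lfloor(T-1)/\eta\rfloor$ it therefore tends to $x(T)$ as $\eta\to0$. Recall that $\|x(1)\|\le\|w_1\|$. So for large $T$ and all small $\eta$, the path of this component has length at least $c'T^{(1-\beta)/2}$, and $f_t\ge T^{-\beta}/4$.

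By \eqref{eq:ratchet}, at every iteration the last coordinate decreases by at least $\epsilon/2$ times the length of the step in $\calV$. The limit $\bW_\infty$ exists by Theorem \ref{thm:upper}, and we conclude that
\begin{align*}
\|\bW_\infty-\WGD\|\ge c'\,T^{(1-\beta)/2}R .
\end{align*}
For part I, choose $\beta$ and $\epsilon$ with $(1-\beta)/(2+4\epsilon)>\gamma$, and take $T=\bar\kappa^{1/(1+2\epsilon)}$.

For part II, suppose that \eqref{eq:loss} held with an exponent $\beta'>\beta_\star(\varrho)$. We may assume $\beta'\le1$. Choose $\beta$ and $\epsilon$ with $\beta+\epsilon<\beta'$. At the index $t$ above we would get $T^{-\beta}/4\le C\tM^{1-\beta'}T^{-\beta'}\le CT^{\epsilon-\beta'}$, which is false for large $T$.
\end{proof}

\subsection{Auxiliary Results}

\begin{proof}[Proof of Proposition \ref{prop:desc}]
The loss is smooth and strongly convex along $\calS$ and constant along $\calS^\perp$. So $\calL^*$ is differentiable on $\calS$, and $D_{\calL^*}(\nabla\calL(\bA),\nabla\calL(\bB))=D_\calL(\bB,\bA)$. Assumption \ref{ass:base}.3 therefore gives
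\begin{align}\label{eq:rel}
D_\calL(\bW_t,\bW_{t+1})\ge\eta\bigl(K_{t+1}-K_t-\ip{\bV_t}{\bG_{t+1}-\bG_t}\bigr).
\end{align}
The left side equals $f_t-f_{t+1}-\eta\ip{\bG_{t+1}}{\bV_t}$, which proves \eqref{eq:d1}. Next,
\begin{align*}
\eta\ip{\bV_t}{\bG_t-\bG_{t+1}}=D_\calL(\bW_t,\bW_{t+1})+D_\calL(\bW_{t+1},\bW_t).
\end{align*}
So \eqref{eq:rel} also reads $\eta(K_t-K_{t+1})\ge D_\calL(\bW_{t+1},\bW_t)$, which implies \eqref{eq:d2}.

For the squared loss, let $\Theta(\bU)=K(\bH^{1/2}\bU)$ on $\calS$. Since $\calL^*(\bH^{1/2}\bU)=\frac12\|\bU\|^2$, the function $\Theta$ is convex and $1/\eta$-smooth. Hence $D_\Theta(\bU,\bU')\ge\frac\eta2\|\nabla\Theta(\bU)-\nabla\Theta(\bU')\|^2$ \cite[Theorem 2.1.5]{nesterov}. At $\bU=\bH^{1/2}\bW_t$ and $\bU'=\bH^{1/2}\bW_{t+1}$ this says
\begin{align*}
K_t-K_{t+1}-\eta\ip{\bV_{t+1}}{\bH\bV_t}\ge\tfrac\eta2\|\bV_t-\bV_{t+1}\|_\bH^2,
\end{align*}
which is \eqref{eq:d3}.
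\end{proof}

\begin{lemma}\label{lem:length}
Under Assumptions \ref{ass:base} and \ref{ass:new}, if \eqref{eq:loss} holds for some $\beta\in(0,1)$, then $\bW_t\to\bW_\infty\in\calM$ and \eqref{eq:weights} holds. The new constant depends only on the old one and on $\beta$, $\varrho$ and $M/\mu$.
\end{lemma}
\begin{proof}
Let $q=\eta m\tmu=h/\kappa\le1$. Since $K_{t+1}\ge\frac m2\|\bG_{t+1}\|^2\ge m\tmu f_{t+1}$, inequality \eqref{eq:d1} gives $f_{t+1}\le f_t/(1+q)$. Let $j$ be a power of two with $1\le qj<2$. Then $2\le(1+q)^j\le e^2$ and $hj\le2\kappa$.

By \eqref{eq:loss}, $L\eta\,if_i\le CR^2(hi)^{1-\beta}$ for $i\ge1$. By \eqref{eq:h}, $L\eta f_0\le CR^2$. Applying \eqref{eq:block} on $[0,1),[1,2),[2,4),\dots$ shows that the first $j$ steps have total length at most $C\kappa^{(1-\beta)/2}R$.

For $t\ge j$, split $[t,\infty)$ into blocks of length $j$. The loss at least halves over each block, so
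\begin{align*}
\sum_{l\ge t}\eta\|\bV_l\|\le C\sqrt{L\eta jf_t}\le C\sqrt{L\eta jf_j}\,(1+q)^{-t/2}\le C\kappa^{(1-\beta)/2}R\,(1+q)^{-t/2}.
\end{align*}
For $t<j$, add the two estimates and use $(1+q)^{-t}\ge e^{-2}$. The limit lies in $\calM$ because $f_t\to0$.
\end{proof}

The remaining results concern the operator \eqref{eq:schr}. Its potential is even, convex and tends to infinity. We use the following standard facts \cite[Chapters XII and XIII]{reed}. The lowest eigenvalue $E$ is simple, is the minimum of the Rayleigh quotient, and depends smoothly on $(\beta,b)$. Its eigenfunction $\tau$ is even, positive and bounded.

Write $\nu=2-\beta$. Let $\calD$ be the set of functions $x^{1-\beta}p(x)$, where $p$ is smooth on $[0,\infty)$ and $p$ and all its derivatives decay faster than any power. For $\phi\in\calD$, define the following finite integrals over $(0,\infty)$:
\begin{align*}
A=\int x^\beta\phi'^2,\qquad B=\int x^\beta\phi^2,\qquad P=\frac1{1+\beta}\int x^{1+\beta}\phi'^2,\qquad Q=\frac\beta2\int x^{\beta-1}\phi^2-P .
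\end{align*}
Integration by parts gives $P+Q=-\int x^\beta\phi\phi'$.

\begin{lemma}\label{lem:profile}
Let $\beta\in(0,1)$ and $b>0$. Define $\omega(y)=e^{-\cosh(y)/b}\,\tau(y)$ and
\begin{align*}
\psi(x)=x^{1-\beta}\int_\bbR\exp\Bigl(\frac{\nu y}2-xe^y\Bigr)\omega(y)\,dy .
\end{align*}
Then $\omega$ is even and log-concave, and $\psi$ is a positive element of $\calD$. Moreover, $x\psi'/\psi\to1-\beta$ as $x\to0$, $\psi'/\psi\to0$ as $x\to\infty$, and
\begin{align}\label{eq:ode}
\bigl(x^\beta(1+bx)\psi'\bigr)'=x^\beta\psi-\beta\Lambda_+x^{\beta-1}\psi .
\end{align}
\end{lemma}
\begin{proof}
Let $U$ be the potential in \eqref{eq:schr}. The function $\tau'^2-\tau\tau''$ is even, and it is integrable because $\tau$ has finite energy. Its derivative is $-U'\tau^2/b$, which is negative for $y>0$. So the function is positive. Thus $\tau$ is log-concave, and so is $\omega$.

By the eigenvalue equation, $\tau'$ and $\tau''$ grow at most exponentially. Hence $\omega,\omega',\omega''$ decay faster than any exponential. Since $e^{-xe^y}\le C_j(xe^y)^{-j}$ for every $j$, we get $\psi\in\calD$ and the limit at zero. Next, $(1-\beta)/x-\psi'/\psi$ is the mean of $e^y$ under the density proportional to the integrand. As $x\to\infty$, this mean tends to the infimum of $e^y$ over the support, which is $0$.

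In terms of $\omega$, the eigenvalue equation reads
\begin{align*}
b\omega''+2\sinh y\;\omega'+\beta\cosh y\;\omega=-E\omega .
\end{align*}
The kernel $\Psi(x,y)=x^{1-\beta}\exp(\nu y/2-xe^y)$ satisfies $\Psi_y=(\nu/2-xe^y)\Psi$ and $x\Psi_x=\Psi_y-\frac\beta2\Psi$. Therefore
\begin{align*}
x^{1-\beta}(x^\beta\Psi_x)_x-x\Psi&=\bigl(x(e^{2y}-1)-\nu e^y\bigr)\Psi=-2\sinh y\;\Psi_y-\nu\cosh y\;\Psi,\\
x^{1-\beta}(x^{1+\beta}\Psi_x)_x&=\Psi_{yy}-\tfrac{\beta^2}4\Psi .
\end{align*}
Add $b$ times the second identity to the first, multiply by $\omega$, and integrate by parts in $y$. The right side becomes $-(E+b\beta^2/4)\psi=-\beta\Lambda_+\psi$, which proves \eqref{eq:ode}.
\end{proof}

\begin{lemma}\label{lem:riccati}
Let $\zeta(x)=\Lambda_++(1+bx)\psi'(x)/\psi(x)$.
\begin{enumerate}
\item At every point where a function $\phi$ is differentiable,
\begin{align}\label{eq:pointwise}
(x^\beta\zeta\phi^2)'\le x^\beta\bigl[\phi^2+(1+bx)\phi'^2+2\Lambda_+\phi\phi'\bigr].
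\end{align}
\item For $\phi\in\calD$, $\ A+B\ge2\Lambda_-P+2\Lambda_+Q$, with equality for $\phi=\psi$.
\item If $\Lambda_+\Lambda_->1$, then $\inf_{x>0}\bigl(\zeta(x)+bx/(2\Lambda_-)\bigr)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:ode}, $(x^\beta\zeta)'=x^\beta\bigl[1-(\zeta-\Lambda_+)^2/(1+bx)\bigr]$. It follows that the right side of \eqref{eq:pointwise} exceeds the left side by $x^\beta(1+bx)(\phi'-\phi\psi'/\psi)^2$. This proves part 1. For $\phi\in\calD$, the function $x^\beta\zeta\phi^2$ vanishes at $0$ and at $\infty$, so integrating gives part 2.

For part 3, note that $\Lambda_\pm>0$, and let $\xi=\zeta+bx/(2\Lambda_-)$. By Lemma \ref{lem:profile}, $\xi\to+\infty$ at both ends of $(0,\infty)$. Also
\begin{align*}
(x^\beta\xi)'=x^\beta\Bigl[\frac{\Lambda_+}{\Lambda_-}-\frac{(\zeta-\Lambda_+)^2}{1+bx}\Bigr].
\end{align*}
Wherever $\xi\le0$, we have $(\zeta-\Lambda_+)^2\ge\bigl(\Lambda_++\frac{bx}{2\Lambda_-}\bigr)^2>\frac{\Lambda_+}{\Lambda_-}(1+bx)$, and so $(x^\beta\xi)'<0$. If $\xi$ were nonpositive at one point, it would thus stay nonpositive to the right of that point. This contradicts its limit at infinity.
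\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
We begin with three estimates on $E$.

First, test \eqref{eq:schr} with $e^{-\cosh(y)/b}$, and write $\mathbb E$ for the mean under its normalized square. Integration by parts gives $\mathbb E\sinh^2y=\frac b2\mathbb E\cosh y$, so the Rayleigh quotient is $\nu\,\mathbb E\cosh y$. Since $(\mathbb E\cosh y)^2\le1+\frac b2\mathbb E\cosh y$, we get
\begin{align}\label{eq:Eup}
E\le\nu\,(1+b/2).
\end{align}

Second, expanding $\int(b\tau'+Y\tau)^2\ge0$ gives $\int b\tau'^2\ge\int(Y'-Y^2/b)\tau^2$. The choice $Y=\sinh y$ yields $E\ge\nu$. The choice $Y=\sinh y+\frac b2\tanh\frac y2$ yields
\begin{align}\label{eq:Elow}
E\ge\inf_y\Bigl[\nu+\frac b4+(1-\beta)(\cosh y-1)-\frac b2\tanh^2\frac y2\Bigr]=\nu+\frac b4\qquad\text{for }b\le4(1-\beta).
\end{align}

Third, uniformly in $\beta$,
\begin{align}\label{eq:Elarge}
E/b\sim\pi^2/(4\log^2b)\qquad(b\to\infty).
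\end{align}
Indeed, substitute $y=u\log b$. Then $E\log^2(b)/b$ is the lowest eigenvalue of $-d^2/du^2$ plus a nonnegative potential. For each $\epsilon>0$, this potential tends uniformly to $0$ on $|u|\le1-\epsilon$ and to $\infty$ on $|u|\ge1+\epsilon$. Comparison with square wells shows that the eigenvalue tends to $\pi^2/4$.

Now consider $\Lambda_+\Lambda_-=(E/\beta-b/4)^2-(1+\beta)^2b^2/16$. By $E\ge\nu$ and \eqref{eq:Eup}, it extends continuously to $b=0$ with value $(\nu/\beta)^2$. By \eqref{eq:Elow}, it is strictly larger than this value for small $b>0$. By \eqref{eq:Elarge}, $\Lambda_-<0<\Lambda_+$ for large $b$, locally uniformly in $\beta$. So the maximum is attained, $\varrho_\star$ is continuous, and, with $\delta=1-\beta$,
\begin{align}\label{eq:rholow}
\varrho_\star(\beta)>\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2 .
\end{align}
At a maximizer, $E/\beta-b/4>0$. Decreasing $\beta$ with $b$ fixed increases $E$, and hence strictly increases $\Lambda_+\Lambda_-$. So $\varrho_\star$ is strictly decreasing.

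For the limit $\beta\to1$, take $\phi=x^\delta e^{-x}$. In units of $\Gamma(1+\delta)2^{-2-\delta}$, direct integration gives
\begin{align*}
A=B=1+\delta,\qquad P+Q=1-\delta,\qquad P-Q=2\delta/(2-\delta).
\end{align*}
For small $\delta$ we have $Q>0$. Lemma \ref{lem:riccati}.2 and the AM--GM inequality then give $\varrho_\star\le(A+B)^2/(16PQ)=1+4\delta+O(\delta^2)$. Together with \eqref{eq:rholow}, this shows that $\varrho_\star=1+4\delta+O(\delta^2)$.

For the limit $\beta\to0$, let $l=\pi/\sqrt{2\beta}$ and fix $\epsilon\in(0,1)$. We have $\Lambda_-/b=E/(b\beta)-\frac12-\frac\beta4$. By \eqref{eq:Elarge}, for small $\beta$ this is negative whenever $\log b\ge(1+\epsilon)l$, and it is bounded below by a positive constant at $\log b=(1-\epsilon)l$. Also $\Lambda_-\le\Lambda_+\le C(1+b)/\beta$ by \eqref{eq:Eup}. Hence $\log\varrho_\star(\beta)\sim2l=\pi\sqrt{2/\beta}$.

Thus $\varrho_\star$ maps onto $(1,\infty)$. Inverting \eqref{eq:rholow} and the two asymptotic formulas gives the claims about $\gamma_\star=\delta/2$.
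\end{proof}

\begin{lemma}\label{lem:interp}
Let $b$ be a maximizer in \eqref{eq:rho}. Scale $\tau$ so that $\int x^{\beta-1}\psi^2=1$, and let $A,B,P,Q$ be the integrals of $\phi=\psi$. Then $P,Q>0$ and $1\le AB/(4PQ)\le\varrho_\star(\beta)$. Moreover, for all $s,s'>0$,
\begin{align}\label{eq:interp}
-\int_0^\infty\lambda^\beta\,\psi'(\lambda s)\,\psi(\lambda s')\,d\lambda\le Q\,s^{-1-\beta}+P\,(s')^{-1-\beta},
\end{align}
with equality when $s=s'$.
\end{lemma}
\begin{proof}
Keep $\psi$ fixed and let the argument $b$ of $\Lambda_\pm$ vary. By Lemma \ref{lem:riccati}.2, $\Lambda_-P+\Lambda_+Q$ is maximal at the given $b$. So is $\Lambda_+\Lambda_-$. Thus $(P,Q)$ and $(\Lambda_+,\Lambda_-)$ are both orthogonal to $(\partial_b\Lambda_-,\partial_b\Lambda_+)$. This vector is nonzero, since its entries differ by $(1+\beta)/2$. Hence $\Lambda_+Q=\Lambda_-P>0$, and
\begin{align*}
2\sqrt{AB}\le A+B=2\Lambda_-P+2\Lambda_+Q=4\sqrt{\varrho_\star(\beta)PQ}.
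\end{align*}
The Cauchy--Schwarz inequality gives $4PQ\le(P+Q)^2\le AB$. It remains to prove \eqref{eq:interp}.

{\it Step 1: reduction to an autocorrelation.} Let $\chi(y)=e^{\beta y/2}\psi(e^y)$ and $F(u)=\int\chi(y+u)\chi(y)\,dy$. Then $F$ is even, $0<F\le F(0)=1$, and
\begin{align}\label{eq:corr}
\int_0^\infty\lambda^{\beta-1}\psi(\lambda s)\psi(\lambda s')\,d\lambda=(ss')^{-\beta/2}F(u),\qquad u=\log(s/s').
\end{align}
Differentiating in $s$ shows that \eqref{eq:interp} is equivalent to
\begin{align}\label{eq:goal}
\tfrac\beta2F(u)-F'(u)\le S(u):=Pe^{(1+\beta/2)u}+Qe^{-\beta u/2}\qquad(u\in\bbR).
\end{align}
Let $\sigma=-F''(0)=\int\chi'^2$. Applying $\partial_s\partial_{s'}$ to \eqref{eq:corr} at $s=s'=1$ gives $(1+\beta)P=\sigma+\beta^2/4$. Since $P+Q=\beta/2$, we find $S(0)=\beta/2$ and $S'(0)=\sigma$. In particular, equality holds in \eqref{eq:goal} at $u=0$.

By the Cauchy--Schwarz inequality, $-F''(u)=\int\chi'(y+u)\chi'(y)\,dy\le\sigma$. So for $u\ge0$ the left side of \eqref{eq:goal} is at most $\beta/2+\sigma u$. This is at most $S(u)$, because $S$ is convex.

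{\it Step 2: a lower bound on the decay of $F$.} We claim that
\begin{align}\label{eq:decay}
-F'(u)/F(u)\ge\sigma\tanh u\qquad(u\ge0).
\end{align}
The function $\chi$ is the convolution of $\exp(\nu y/2-e^y)$ with the even function $\omega$. Hence $F=F_0*\Omega$, where
\begin{align*}
F_0(u)=\Gamma(\nu)\bigl(2\cosh\tfrac u2\bigr)^{-\nu},\qquad\Omega=\omega*\omega .
\end{align*}
Convolution preserves log-concavity \cite{prekopa}, so $\Omega$ is even and log-concave. Thus $\varphi=-\Omega'/\Omega$ is nonnegative and nondecreasing on $(0,\infty)$. The same is true of $\varphi_0(y)=-F_0'(y)/F_0(y)=\frac\nu2\tanh\frac y2$.

Let $\pi_u$ be the probability measure on $(0,\infty)$ with density $\Omega(y)[F_0(y-u)+F_0(y+u)]/F(u)$. With $p=\tanh\frac y2\tanh\frac u2$, the addition formula for $\cosh$ gives
\begin{align}\label{eq:add}
F_0(y\pm u)=F_0(y)\bigl(\cosh\tfrac u2\bigr)^{-\nu}(1\pm p)^{-\nu}.
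\end{align}
We have $-F'(u)=\int_0^\infty\varphi(y)\Omega(y)[F_0(y-u)-F_0(y+u)]\,dy$. Inserting \eqref{eq:add} gives the first identity below, and differentiating at $u=0$ gives the second:
\begin{align*}
-\frac{F'(u)}{F(u)}=\int\varphi\,\tanh(\nu\operatorname{artanh}p)\,d\pi_u,\qquad\sigma=\int\varphi\,\varphi_0\,d\pi_0 .
\end{align*}
Since $\nu\le2$ and $\tanh$ is concave on $[0,\infty)$,
\begin{align*}
\tanh(\nu\operatorname{artanh}p)\ge\frac\nu2\tanh(2\operatorname{artanh}p)=\frac{\nu p}{1+p^2}\ge\varphi_0(y)\tanh u .
\end{align*}
By \eqref{eq:add}, $d\pi_u/d\pi_0$ is proportional to $(1-p)^{-\nu}+(1+p)^{-\nu}$, which is nondecreasing in $y$. So is $\varphi\varphi_0$. Chebyshev's integral inequality therefore gives $\int\varphi\varphi_0\,d\pi_u\ge\int\varphi\varphi_0\,d\pi_0$, and \eqref{eq:decay} follows.

{\it Step 3: negative arguments.} Let $u\ge0$. By \eqref{eq:decay}, $\tanh u\ge1-e^{-u}$ and $F\le1$,
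\begin{align*}
\tfrac\beta2F(-u)-F'(-u)\le F(u)\bigl(\tfrac\beta2-\sigma(1-e^{-u})\bigr)\le\max\bigl\{0,\tfrac\beta2-\sigma(1-e^{-u})\bigr\}.
\end{align*}
On the other hand, $S>0$ and
\begin{align*}
S'(-u)=\bigl(1+\tfrac\beta2\bigr)Pe^{-(1+\beta/2)u}-\tfrac\beta2Qe^{\beta u/2}\le e^{-u}S'(0)=\sigma e^{-u}.
\end{align*}
Integrating gives $S(-u)\ge\frac\beta2-\sigma(1-e^{-u})$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
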